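# Extreme Learning to Rank in Polynomial Time via Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning linear ranking functions for $T$ users whose weight vectors span an unknown $k$-dimensional subspace of $\mathbb R^d$. Each user draws items from a distribution of their own, which is arbitrary and may depend on their taste. Statistically, about $k$ items per user are enough once $T$ is large. Known efficient methods need data per user polynomial in $d$ or in the inverse margin, unless the item distributions are restricted. We close this gap, up to a logarithmic factor, for every fixed rank. Our algorithm, Determinantal RankSVM, solves a single convex quadratic program. If each user sorts $n$ items whose hidden scores have $b$ bits of precision, its error on unseen items is

$$O\!\left(\frac{k(b+\log n)}{n}+\frac{(ed/k)^{2k}}{T}\right).$$

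No norm, incoherence, covariance or diversity assumption is needed. The guarantee extends to continuous scores and to noisy comparisons with an unknown link function for each user.

## 1. Introduction

A personalized ranking system has many users and little feedback from each. Cheng, Davidson and Hsieh (2018) proposed to address this by writing every user's ranking function as a combination of $k$ basic ones. The hope is that the population reveals the basic functions, so that each user only has to supply enough comparisons to determine $k$ coefficients.

Their analysis does not reach this goal. It depends polynomially on the nuclear norm of the weight matrix, and hence on the inverse margin. Later work reaches it either by intractable optimization or by assuming well-conditioned item distributions. The second assumption is hard to defend in ranking, where users choose the items they look at. One user's items may vary almost entirely in directions that only other users care about.

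This leaves the main question open. *Can an efficient algorithm reduce the cost per user from $d$ to about $k$ when every user has an arbitrary item distribution?* To our knowledge, this was not known even for $k=2$.

We answer it for every fixed $k$, when users compare items within their own lists, as in the experiments of Cheng et al. The main observation is that a sorted list forces inequalities between determinants. These inequalities involve the shared subspace but not the user's coefficients. They become linear after a lifting, and *any* solution of the lifted inequalities ranks well, even one that corresponds to no subspace.

Our results are as follows.

- We give a convex algorithm whose running time is polynomial in the size of the data, with an exponent independent of $k$.
- It reaches error $\epsilon$ from $O(\frac k\epsilon\log\frac{k}{\epsilon\gamma})$ sorted items per user and $O((ed/k)^{2k}/\epsilon)$ users. Here $\gamma$ is the relative precision of the hidden scores. The geometric margin can be arbitrarily small.
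- The list length is optimal up to the logarithm. Any method that trains users separately needs $\Omega(d/\epsilon)$ items per user.
- Under Bradley–Terry, Thurstone and more general noise, with scores in a range of length $B$, it suffices to collect $\mathrm{poly}(k,\log d,\log B,1/\epsilon)$ nonadaptive comparisons per user.

## 2. Related Work

**Personalized and collaborative ranking.** Factorization RankSVM (Cheng et al., 2018) adds a low-rank penalty to RankSVM (Herbrich et al., 1999). Like other trace norm guarantees (Pontil & Maurer, 2013), its bound is governed by norms. Collaborative ranking (Park et al., 2015; Gunasekar et al., 2016) completes preferences on a fixed catalog. That setting is the special case of ours in which features are standard basis vectors.

**Statistical multi-task learning.** Aliakbarpour et al. (2024) show that $T>k$ halfspaces with a shared $k$-dimensional representation have VC dimension $\Theta(kd+kT)$. Thus $\tilde O(k/\epsilon)$ samples per user suffice under arbitrary distributions once $T\ge d$. This is the closest earlier guarantee. It needs far fewer users than ours and no precision assumption, but it comes with no polynomial-time algorithm.

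**Efficient multi-task learning.** Spectral and alternating methods (Tripuraneni et al., 2021; Thekumparampil et al., 2021) use numerical labels, well-conditioned Gaussian-like inputs and diverse tasks. Recent work in this line includes Ding et al. (2026) and Cai et al. (2026). Bairaktari et al. (2023) allow arbitrary distributions when tasks share a few coordinates, with polynomial dependence on the inverse margin.

**Techniques.** Kane et al. (2017) showed that sorting a sample lets one infer further labels, at a cost nearly linear in the dimension and logarithmic in the inverse margin. We need a rule of this kind that works in an *unknown* subspace. We also use several standard ideas:

- the determinant potential from online learning (e.g., Abbasi-Yadkori et al., 2011);
- linearization of polynomial constraints (Arora & Ge, 2011) and the description of subspaces by minors (e.g., Tsakiris, 2023);
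- Binet–Cauchy kernels (Vishwanathan & Smola, 2004);
- leave-one-out bounds by support constraints (Vapnik, 1998; Calafiore & Campi, 2005).

Table 1 summarizes the comparison.

*Table 1.* Guarantees for fixed $k$ and polynomially many users.

| | Ours | Separate | Trace norm | Rank-constrained ERM | Spectral |
|---|---|---|---|---|---|
| Polynomial time | ✓ | ✓ | ✓ | ✗ | ✓ |
| Arbitrary distribution per user | ✓ | ✓ | ✓ | ✓ | ✗ |
| Ordinal feedback | ✓ | ✓ | ✓ | ✓ | ✗ |
| Data per user polylogarithmic in $d$ and inverse margin | ✓ | ✗ | ✗ | ✓ | ✓ |

## 3. Problem Setting

There are $T$ users with weight vectors $w_1,\dots,w_T\in\mathbb R^d$. The matrix $W=[w_1,\dots,w_T]$ has rank at most $k$, where $1\le k\le d$. User $i$ gives item $x$ the hidden *score* $w_i^\top x$ and has an item distribution $\mathcal D_i$. The weights and distributions are fixed, unknown and otherwise arbitrary.

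Each user independently draws $n\ge2$ items and sorts them by score, reporting ties. This takes $O(n\log n)$ comparisons. We want functions $f_1,\dots,f_T$ with small error

$$\mathrm{err}=\frac1T\sum_{i=1}^T\Pr\big[w_i^\top x'>w_i^\top x\ \text{ and }\ f_i(x')\le f_i(x)\big].$$

The probability is over the training data and fresh independent $x,x'\sim\mathcal D_i$. A random pair is misordered with probability at most $2\,\mathrm{err}$.

A list has **resolution** $\gamma\in(0,1]$ if any two of its scores are either equal or differ by at least $\gamma$ times the range of its scores. For example, integer scores in $[0,2^b]$ give resolution $2^{-b}$. This condition says nothing about the size or conditioning of the features and weights.

To treat exact and noisy feedback together, we let each item carry a real *mark* $y$. The marked items of a user are i.i.d., and different users' data are independent. A *list* consists of $n$ marked items indexed so that $y_1\le\dots\le y_n$, with ties broken lexicographically by features.

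**Definition 1.** Fix an integer $r\ge1$ and numbers $\tau\ge0$ and $\gamma\in(0,1]$. A list of user $i$, with scores $s_j=w_i^\top x_j$, is *$(r,\tau,\gamma)$-regular* if there is a $g>0$ such that

- (R1) $\max_j s_j-\min_j s_j\le g/\gamma$;
- (R2) $s_l\ge s_j-g/(2n)$ whenever $l\ge j+r$;
- (R3) $s_l\ge s_j+g$ whenever $y_l>y_j+\tau$.

The algorithm is given $k,r,\tau,\gamma$, but not $g$.

For exact comparisons, let the mark be the score and take $r=1$, $\tau=0$. The algorithm then uses only the order and ties of the marks. A list of resolution $\gamma$ is $(1,0,\gamma)$-regular: take $g$ to be its smallest nonzero score gap, or any positive number if all scores agree.

**Naive approaches.** Training users separately costs $\Omega(d/\epsilon)$ items each (Proposition 1). Fitting $W=UV^\top$ directly is a nonconvex problem. Pooling moments across users is unreliable, because the item distributions can be chosen so that directions outside the shared subspace dominate those moments.

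## 4. Proposed Algorithm

Write $w_i=Uv_i$ with $U\in\mathbb R^{d\times k}$, and write $q^{\otimes2}=qq^\top$.

Consider positions $j\le m<l$ in an exactly sorted list. The score difference between $x_l$ and $x_j$ is at least the sum of all consecutive gaps from $j$ to $m$. So $U^\top(x_l-x_j)$ is long relative to the ellipsoid generated by the projected consecutive differences, and adding it enlarges the ellipsoid's volume by a constant factor. The direction $v_i$ witnesses this, but the conclusion does not mention $v_i$.

A new item that does *not* enlarge the volume therefore cannot rank above $x_m$. Conversely, the volume can grow by a constant factor only about $k\log(n/\gamma)$ times, so this test recognizes almost all items below $x_m$. We will learn a function that behaves like this volume, without learning $U$.

**Lifting.** For a symmetric $d\times d$ matrix $M$, let $\Phi(M)$ be the vector of all minors $\det M_{I,J}$ with $|I|=|J|\le k$. The empty minor equals one. This vector has dimension

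$$D=\sum_{j=0}^k\binom dj^2\le(ed/k)^{2k}.$$

Put $F_\theta(M)=\langle\theta,\Phi(M)\rangle$. By the Cauchy–Binet formula,

$$\det(I_k+U^\top MU)=\sum_{A\subseteq[k]}\ \sum_{|I|=|J|=|A|}\det U_{I,A}\,\det U_{J,A}\,\det M_{I,J}. \tag{1}$$

So for every $U$, the left side equals $F_\theta(M)$ for some $\theta$.

**Constraints.** Given a list with mean $\bar x$, define

$$S=\frac{\gamma^2}{n}\sum_{t=1}^n(x_t-\bar x)^{\otimes2}.$$

This matrix does not depend on the order of the items. A *chain* is a pair of positions $(j,m)$ with $j\le m$ and $j\equiv m\pmod r$. Its matrix is

$$M_{j,m}=S+\sum_{t\in\{j,\,j+r,\,\dots,\,m-r\}}(x_{t+r}-x_t)^{\otimes2}.$$

In particular $M_{m,m}=S$. Let $R=(5n/\gamma^2)^k$. We say that $\theta$ **fits** the list if, for all chains $(j,m)$,

$$F_\theta(S)\ge1,\qquad F_\theta(M_{j,m})\le R\,F_\theta(S), \tag{2}$$

$$F_\theta(M_{j,m})\ge F_\theta(M_{j+r,m})\quad\text{if } j<m, \tag{3}$$

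$$F_\theta\big(M_{j,m}+(x_l-x_j)^{\otimes2}\big)\ge\tfrac43F_\theta(M_{j,m})\quad\text{for all } l \text{ with } y_l>y_m+\tau. \tag{4}$$

These are $O(n^3)$ linear inequalities in $\theta$.

**Algorithm 1** Determinantal RankSVM

*Training.* Compute the vector $\hat\theta$ of minimum Euclidean norm that fits all $T$ lists. If there is none, set $\hat\theta=0$.

*Evaluating $f_i(x)$.*

1. Take the first $n-1$ items drawn by user $i$, and index them in sorted order.
2. Compute $S$ from these items together with $x$. Using this $S$, form $M_{j,m}$ for the chains of the $n-1$ sorted items.
3. Say that position $m$ *caps* $x$ if some chain $(j,m)$ satisfies
$$F_{\hat\theta}\big(M_{j,m}+(x-x_j)^{\otimes2}\big)<\tfrac43F_{\hat\theta}(M_{j,m}).$$
4. Return $f_i(x)=\min\{y_m: m\text{ caps }x\}$, with $\min\emptyset=+\infty$.

With exact comparisons, each returned mark can be replaced by the index of its tie class.

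**Time complexity.** The vectors $\Phi(M)$ need not be formed. By Cauchy–Binet, $\langle\Phi(M),\Phi(M')\rangle$ is the sum of the coefficients of $t^0,\dots,t^k$ in $\det(I_d+tMM')$. The minimum-norm solution lies in the span of the $O(Tn^3)$ lifted matrices in the constraints. Training is therefore a convex quadratic program with $O(Tn^3)$ variables and constraints. For rational data and parameters, it can be solved exactly in polynomial time (Kozlov et al., 1980). The same kernel evaluates $f_i$ in polynomial time. Neither exponent depends on $k$.

## 5. Sample Complexity Analysis

We show that the program is feasible, that its solution fits most fresh lists, and that any vector fitting a list predicts well on it.

**Sample complexity of our model**

**Lemma 1** (Feasibility). *If all $T$ lists are regular, some $\theta$ fits all of them.*

*Proof.* Let $g_i$ witness the regularity of list $i$, and write $w_i=Uv_i$. By scaling $U$ up and the $v_i$ down, we may assume $\|v_i\|\le g_i/2$ for all $i$. By (1), choose $\theta$ with $F_\theta(M)=\det(I_k+U^\top MU)$. Fix a user and drop the index $i$.

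On positive semidefinite matrices, $F_\theta$ is at least one and is monotone in the semidefinite order. This gives (3) and the first part of (2).

Next, $(x_{t+r}-x_t)^{\otimes2}\preceq2(x_{t+r}-\bar x)^{\otimes2}+2(x_t-\bar x)^{\otimes2}$, and each item occurs in at most two differences of a chain. Hence

$$M_{j,m}\preceq(1+4n/\gamma^2)S\preceq(5n/\gamma^2)S.$$

It follows that $I_k+U^\top M_{j,m}U\preceq(5n/\gamma^2)(I_k+U^\top SU)$. Taking determinants gives the second part of (2).

For (4), suppose $y_l>y_m+\tau$, and let $a=s_l-s_j$. Let $P$ and $N$ be the sums of the positive and negative parts of the increments $s_{t+r}-s_t$ along the chain. By (R2), $N\le g/2$. By (R3), $s_l-s_m\ge g$. Therefore

$$a\ge g+P-N\ge g/2+P\ge\max\{g/2,\ P+N\}.$$

A variance is at most a quarter of the squared range, so (R1) gives $w^\top Sw\le g^2/4$. With $G=I_k+U^\top M_{j,m}U$, we obtain

$$v^\top Gv=\|v\|^2+w^\top Sw+\sum_t(s_{t+r}-s_t)^2\le\frac{g^2}4+\frac{g^2}4+(P+N)^2\le3a^2.$$

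Let $z=U^\top(x_l-x_j)$, so that $v^\top z=a>0$. The matrix determinant lemma and Cauchy–Schwarz give

$$\frac{\det(G+zz^\top)}{\det G}=1+z^\top G^{-1}z\ge1+\frac{(v^\top z)^2}{v^\top Gv}\ge\frac43.\qquad\square$$

Let $\hat\theta^{-i}$ be the result of training without user $i$.

**Lemma 2** (Few support users). *If the full program is feasible, then $\hat\theta^{-i}\ne\hat\theta$ for at most $D$ users.*

*Proof.* Write each constraint as $\langle c,\theta\rangle\ge\beta$. By the KKT conditions, $\hat\theta$ is a nonnegative combination of the normals $c$ of active constraints. By Carathéodory's theorem for cones, at most $D$ of them suffice. If none of these belongs to user $i$, then $\hat\theta$ also satisfies the KKT conditions without user $i$. The minimizer is unique, so $\hat\theta^{-i}=\hat\theta$. $\square$

The next lemma uses neither regularity nor the low-rank assumption. This is why the solution never has to be rounded to a subspace.

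**Lemma 3** (Fitting implies prediction). *Let $\theta$ be any vector that fits a list. Let $\hat y_l$ be the prediction for $x_l$ computed from $\theta$ and the other $n-1$ items. Then:*

*(a) $\hat y_l\ge y_l-\tau$ for every $l$.*

*(b) For every real $z$, at most $4rk\ln(5n/\gamma^2)$ positions satisfy $y_l<z\le\hat y_l$.*

*Proof.* Whichever item is held out, the predictor uses the matrix $S$ of the full list.

(a) Suppose $y_m<y_l-\tau$. Then $m<l$, so deleting $x_l$ leaves every chain ending at $m$ unchanged. By (4), $m$ does not cap $x_l$.

(b) Fix a residue class modulo $r$ that contains a position with mark below $z$, and let $m$ be its last such position. Consider $l<m$ in this class. Deleting $x_l$ shifts the positions $l+r,\dots,m$ down by one. They still form a chain, with the same matrix $M_{l+r,m}$. Moreover,

$$M_{l+r,m}+(x_l-x_{l+r})^{\otimes2}=M_{l,m}.$$

So the end of this chain caps $x_l$, giving $\hat y_l\le y_m<z$, unless

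$$F_\theta(M_{l,m})\ge\tfrac43F_\theta(M_{l+r,m}). \tag{5}$$

By (2) and (3), the sequence $F_\theta(M_{m,m}),F_\theta(M_{m-r,m}),\dots$ is positive and nondecreasing, and it grows by a factor of at most $R$ in total. Thus (5) holds at most $\ln R/\ln(4/3)$ times. Counting $m$ itself and summing over residue classes gives at most

$$r\left(1+\frac{k\ln(5n/\gamma^2)}{\ln(4/3)}\right)\le4rk\ln(5n/\gamma^2)$$

positions. The last step uses $1/\ln(4/3)<3.5$ and $\ln(5n/\gamma^2)>2$. $\square$

**Theorem 1.** *Suppose $W$ has rank at most $k$ and, with probability at least $1-\delta$, all training lists are $(r,\tau,\gamma)$-regular. Let $(x,y)$ and $(x',y')$ be fresh independent marked items of user $i$. Then*

$$\frac1T\sum_{i=1}^T\Pr\big[y'>y+\tau,\ f_i(x')\le f_i(x)\big]\le\frac{4rk\ln(5n/\gamma^2)}{n}+\frac{3D}{T}+3\delta.$$

*In particular, if comparisons are exact and all lists have resolution $\gamma$ with probability at least $1-\delta$, then*

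$$\mathrm{err}\le\frac{4k\ln(5n/\gamma^2)}{n}+\frac{3(ed/k)^{2k}}{T}+3\delta. \tag{6}$$

*Proof.* Let $L_i$ be the training list of user $i$. Let $L$ and $L'$ be obtained from it by replacing the last item drawn with $(x,y)$ and $(x',y')$, respectively. All three lists have the same distribution and are independent of $\hat\theta^{-i}$. Consider three events:

1. $\hat\theta^{-i}\ne\hat\theta$;
2. $\hat\theta^{-i}$ does not fit $L$;
3. $\hat\theta^{-i}$ does not fit $L'$.

By Lemmas 1 and 2, the first has probability at most $D/T+\delta$ on average over $i$. Each of the others has the same probability as the event that $\hat\theta^{-i}$ does not fit $L_i$. When all training lists are regular, that event implies $\hat\theta^{-i}\ne\hat\theta$. So each also has average probability at most $D/T+\delta$.

Suppose none of the three events occurs, but $y'>y+\tau$ and $f_i(x')\le f_i(x)$. Put $z=y'-\tau$, and let $f_i^-$ be the predictor that uses $\hat\theta^{-i}$. Here $f_i^-=f_i$. Lemma 3(a), applied to $L'$, gives $f_i^-(x')\ge z$. Therefore

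$$\hat\theta^{-i}\text{ fits }L\qquad\text{and}\qquad y<z\le f_i^-(x). \tag{7}$$

To bound the probability of (7), condition only on $\hat\theta^{-i}$, on $z$, and on the multiset of marked items in $L$. The first two are independent of $L$, so $(x,y)$ is a uniformly random member of this multiset. By Lemma 3(b), the conditional probability of (7) is at most $4rk\ln(5n/\gamma^2)/n$.

Adding the four probabilities proves the first claim. Taking marks equal to scores, $r=1$ and $\tau=0$ gives (6). $\square$

If there are more users than a bound requires, we can split them into groups of between one and two times the required size and train each group separately. With $O(D/\epsilon)$ users per group, we may assume $\log T=O(k\log(ed)+\log(1/\epsilon))$.

**Corollary 1.** *Exact comparisons give $\mathrm{err}\le\epsilon$ in each of the following cases.*

*(a) Finite precision. Each user's scores are integers in $[0,2^b]$. It suffices to have $T\ge6D/\epsilon$ and $n=O(\frac k\epsilon(b+\log\frac{2k}\epsilon))$.*

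*(b) Continuous scores. After a user-dependent shift and scaling, each score has mean absolute value at most one and density at most $\rho$, where $\rho\ge1$. It suffices to have $T\ge9D/\epsilon$ and $n=O(\frac k\epsilon\log\frac{\rho Tk}{\epsilon})$.*

*(c) Geometric margin. All items and weights have norm at most one, and unequal scores of a user differ by at least $\gamma\le1$. After a random projection, it suffices to have $n=O(\frac k\epsilon\log\frac{2k}{\epsilon\gamma})$ and $(n/\gamma)^{O(k)}$ users, regardless of $d$.*

*Proof.* Part (a) is (6) with $\gamma=2^{-b}$ and $\delta=0$. For the other parts, put $\delta=\epsilon/9$.

(b) By a union bound over pairs, all gaps within lists exceed $\delta/(2\rho Tn^2)$ except with probability $\delta/2$. By Markov's inequality, all ranges are at most $4Tn/\delta$ except with probability $\delta/2$. Apply (6) with $\gamma=\delta^2/(8\rho T^2n^3)$.

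(c) Take a random projection $\Pi$ to $d'=O(n^2\gamma^{-2}\log(Tn/\delta))$ dimensions. With probability at least $1-\delta$, it changes each of the $Tn$ training scores by at most $\gamma/(8n)$ (Johnson & Lindenstrauss, 1984). Keep the original scores as marks. The projected lists are then $(1,0,\gamma/6)$-regular for the weights $\Pi w_i$, with $g=\gamma/2$. These weights have rank at most $k$. Apply Theorem 1 conditionally on $\Pi$, with $d'$ in place of $d$, and average over $\Pi$. $\square$

Part (b) covers all log-concave item distributions, with arbitrary and different covariances. Indeed, a one-dimensional log-concave density of variance one is bounded by one (Lovász & Vempala, 2007), and a list of equal scores is always regular.

**Comparison with RankSVM Separately**

Cheng et al. note that comparing two upper bounds does not prove that joint training is better. The standard construction of Ehrenfeucht et al. (1989) supplies the lower bounds.

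**Proposition 1.** *For $n\ge d$, any method that builds $f_i$ from list $i$ alone has $\mathrm{err}\ge d/(16n)$ on some instance of rank one. For $n\ge k$, any method has $\mathrm{err}\ge k/(16n)$ on some instance of rank at most $k$. Both statements hold for every $T$, with resolution $1/2$.*

*Proof.* Take $m=d$ for the first claim and $m=k$ for the second. Give each of $e_1,\dots,e_m$ probability $1/(2n)$, and give the origin the remaining mass, which is at least $1/2$. Let the first $m$ coordinates of each weight vector be uniform signs and the rest zero. For the first claim, all users share one sign vector. For the second, their sign vectors are independent.

Each $e_j$ is absent from a given list with probability at least $1/2$. Its sign is then independent of the data used to build $f_i$, so it is misordered against the origin with probability at least $1/2$. The corresponding ordered test pair has probability at least $1/(4n)$. Summing over $j$ gives $m/(16n)$ on average over the signs, and hence for some choice of them. $\square$

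## 6. Noisy Comparisons

Now suppose user $i$ prefers $x$ to $x'$ with probability $\psi_i(w_i^\top(x-x'))$, independently across comparisons. The links $\psi_i:\mathbb R\to[0,1]$ are unknown. We assume that they are nondecreasing and $1$-Lipschitz, and that for a known $\lambda\in(0,1/2]$,

$$\psi_i(t)+\psi_i(-t)=1,\qquad\psi_i(t)\ge\tfrac12+\lambda\min\{t,1\}\quad(t\ge0).$$

This includes the Bradley–Terry and Thurstone models, with each user's temperature absorbed into $w_i$. It also includes a constant flip probability on integer scores.

We assume that each user's scores lie in a closed interval of known length $B\ge1$. They may be arbitrarily close together. Writing $s,s'$ for the scores of fresh items $x,x'$, define

$$\mathrm{reg}=\frac1T\sum_{i=1}^T\mathbb E\Big[\big(2\psi_i(s'-s)-1\big)\,\mathbf 1\{s'>s,\ f_i(x')\le f_i(x)\}\Big].$$

The probability of mispredicting a fresh comparison exceeds the Bayes risk by at most $2\,\mathrm{reg}$.

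Each of a user's $n$ items is compared with $q$ fresh items from the same distribution. Its mark is the fraction of these comparisons that it wins. Given $\epsilon\in(0,1)$, set

$$\tau=\lambda\epsilon^2,\qquad g=\frac\tau2,\qquad\gamma=\frac gB,\qquad\nu=\frac{\lambda g}{16n^2},$$

$$r=\left\lceil\log_2\frac{Tn}\epsilon\right\rceil,\qquad q=\left\lceil\frac{\ln(2Tn/\epsilon)}{2\nu^2}\right\rceil.$$

For a fixed user, let $\mu$ be the score distribution and $J$ the interval containing it. An item of score $t$ has expected mark $h(t)=\mathbb E_{s\sim\mu}\psi(t-s)$. The function $h$ is nondecreasing and $1$-Lipschitz. For $u\le u'$,

$$h(u')-h(u)\ge\lambda\,\mu([u,u'])\min\{u'-u,1\}. \tag{8}$$

To see this, note that $\psi(u'-s)-\psi(u-s)$ is always nonnegative. For $s\in[u,u']$ it is at least $\lambda\min\{u'-s,1\}+\lambda\min\{s-u,1\}\ge\lambda\min\{u'-u,1\}$.

**Lemma 4.** *With probability at least $1-2\epsilon$, all training lists are $(r,\tau,\gamma)$-regular.*

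*Proof.* By Hoeffding's inequality, each mark is within $\nu$ of its expected value except with probability $\epsilon/(Tn)$. Thus all marks are this accurate except with probability $\epsilon$. Assume they are.

Condition (R1) holds by the choice of $\gamma$. If $y_l>y_j+\tau$, then $h(s_l)-h(s_j)>\tau-2\nu\ge g$. Since $h$ is nondecreasing and $1$-Lipschitz, (R3) follows.

Suppose (R2) fails, so that $l\ge j+r$ and $s_l<s_j-g/(2n)$. Then

$$h(s_j)-\nu\le y_j\le y_l\le h(s_l)+\nu\le h(s_j)+\nu.$$

All scores at positions $j,\dots,l$ therefore lie in the closed interval

$$I(s_j)=\{t\in J:|h(t)-h(s_j)|\le2\nu\}.$$

This interval has length more than $g/(2n)$, and $h$ varies by at most $4\nu$ on it. By (8), its mass is at most $8n\nu/(\lambda g)=1/(2n)$.

So some drawn item has a score $s$ such that $\mu(I(s))\le1/(2n)$, yet $I(s)$ contains at least $r$ other scores of its list. For a given draw, conditioning on its score bounds the probability of this event by $\binom nr(2n)^{-r}\le2^{-r}$. A union bound over the $Tn$ draws gives at most $\epsilon$. $\square$

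**Theorem 2.** *Suppose $W$ has rank at most $k$ and $T\ge D/\epsilon$. Using*

$$\mathrm{poly}(k,\ \log d,\ \log B,\ 1/\lambda,\ 1/\epsilon)$$

*nonadaptive noisy comparisons per user, Determinantal RankSVM runs in polynomial time and achieves $\mathrm{reg}\le15\epsilon$.*

*Proof.* After grouping users, assume $T=O(D/\epsilon)$. Let $n\ge2$ be the least integer with $4rk\ln(5n/\gamma^2)\le\epsilon n$. Then the number $nq$ of comparisons per user has the stated size. By Theorem 1 and Lemma 4, the event

$$y'>y+\tau,\qquad f_i(x')\le f_i(x) \tag{9}$$

has average probability at most $\epsilon+3\epsilon+6\epsilon=10\epsilon$. The test marks $y,y'$ are used only in the analysis.

Consider a misordered pair with $s'>s$. One of four cases applies.

1. $s'-s\le\epsilon$. The weight $2\psi_i(s'-s)-1$ is then at most $2\epsilon$.
2. $s'-s>\epsilon$ and $h(s')-h(s)\le2\tau$. Given $s$, the score $s'$ lies in the interval $\{t\in J:t\ge s,\ h(t)\le h(s)+2\tau\}$. If this case can occur, that interval has length more than $\epsilon$. By (8), its mass is at most $2\tau/(\lambda\epsilon)=2\epsilon$.
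3. One of the two test marks is more than $\nu$ from its expected value. This has probability at most $\epsilon$.
4. None of the above holds. Then $y'-y>2\tau-2\nu>\tau$, so (9) holds.

The weight is always at most one, so the four cases contribute at most $2\epsilon+2\epsilon+\epsilon+10\epsilon$. $\square$

## 7. Conclusions

For every fixed rank, a polynomial number of users lets a convex program reduce the cost of personalized ranking from $d/\epsilon$ to about $k/\epsilon$ sorted items per user, under arbitrary user-specific item distributions. The algorithm learns a function that behaves like volume in the shared subspace. It does not recover the subspace, and its ranking functions are not linear.

Three limitations remain. The bound on the number of users has exponent $2k$, whereas about $d$ users suffice without computational limits, and we prove no matching lower bound. The list length depends logarithmically on the precision of the scores. Finally, the method needs items that take part in several comparisons by the same user, so it does not cover feedback consisting only of isolated pairs.
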